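# Sensitivity and Bad News in Updating Ambiguous Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional maximum likelihood rule satisfies *increased sensitivity after updating* (ISU), and the proxy rule satisfies *not all news is bad news* (NBN). Each violates the other's axiom. We determine how far any rule can satisfy both, for a max-min decision maker with a single prior over $n\ge2$ states and finitely many ambiguous signals. Some rule always delivers a fraction $\alpha$ of the sensitivity required by ISU and a fraction $\beta$ of the value required by NBN if and only if $\alpha+\beta\le n/(n-1)$. The full axioms are therefore compatible exactly when there are two states. On totally monotone prior sets they are compatible for every $n$, and together with properties common to the two existing rules they characterize a single rule. Finally, ISU lets an information designer with nonnegative payoffs earn $n-1$ times her Bayesian persuasion value in some problems, and a suitable ISU rule never concedes more.

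*Keywords:* ambiguous information; increased sensitivity after updating; not all news is bad news; proxy rule; information design

*JEL Codes:* D81, D83

## 1 Introduction

A decision maker (DM) who knows the distribution of the payoff-relevant state may still be unsure how his signals are generated. If he updates each interpretation separately, a signal can make an unambiguous bet ambiguous. Two rules that avoid this are the conditional maximum likelihood rule (CML) of Tang (2020) and the proxy rule of Gul and Pesendorfer (2018).

The two rules keep different features of Bayesian updating. CML keeps ISU: a payoff attached to a state and a signal matters at least as much after that signal arrives as it did before. The proxy rule keeps NBN: for every bet, some signal leaves the bet worth at least its ex-ante value. Tang shows by example that each rule violates the other's axiom. We ask whether the conflict lies in the two formulas or in the axioms themselves.

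Consider a test for three equally likely states. It reports two of the states correctly and mislabels the third. The DM knows neither which state is mislabeled nor which label it receives. Any report could thus be certain in any state, and in that case ISU forces him to keep his prior. Now offer him a bet that pays 1 if the report is correct. Before the test it is worth $2/3$ under every interpretation. After any report it is worth $1/3$. Every rule satisfying ISU makes all news bad news here.

Our main result is that this example, with $n$ states, is the worst case. Say that a rule satisfies $\alpha$-ISU if ex-post sensitivity is at least $\alpha$ times ex-ante sensitivity in the comparisons covered by ISU. Say that it satisfies $\beta$-NBN if, for each nonnegative bet, some signal preserves a fraction $\beta$ of its value. A rule with both properties exists if and only if

$$\alpha+\beta\le \frac{n}{n-1}$$

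(Theorem 1). With two states there is no conflict, however many signals and interpretations there are. The impossibility half allows arbitrary sets of posteriors. The possibility half uses a single posterior, obtained from Bayes' rule by putting a floor under each state's probability.

We then turn to totally monotone prior sets, on which the proxy rule is defined. There the axioms are compatible for every $n$. CML and the proxy rule both give a single posterior with the same support, and they share three invariance properties. Exactly one rule with these features satisfies both ISU and NBN (Theorem 2). It replaces the proxy rule's uniform weights on signals by self-consistent weights.

Our application is to information design. Tang shows that, under a genericity assumption, a designer can approach her maximal payoff against a CML agent. Her gain over Bayesian persuasion is unbounded even with two states. We find how much of this is forced by ISU. For nonnegative designer payoffs, the unavoidable worst-case factor is exactly $n-1$ (Theorem 3). With two states, an agent can satisfy ISU and concede nothing to ambiguity.

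**Related Literature.** The closest work is Tang (2020), which we cite in its December 2020 version. We use its framework, its axiom ISU and its formulation of Gul and Pesendorfer's axiom. Its comparison concerns two particular rules, whereas our bounds concern all rules. Parts (a) and (c) of our Lemma 1 adapt its Proposition 1 and Lemma 2.

Gong and Meng (2021) study dilation and sure loss under the generalized Bayes, Dempster and geometric rules. Lim (2026) characterizes when prior-by-prior posteriors average back to the prior set, assuming a common predictive distribution. These papers do not concern ISU.

The formula in Theorem 2 has precedents. When each state only restricts the set of possible signals, it is the minimax log-loss update of van Ommen, Koolen, Feenstra and Grünwald (2016), described by their "reverse coarsening at random" condition. The same program gives Turnbull's (1976) estimator and the Nash product rule studied by Bogomolnaia, Moulin and Stong (2005). Our contribution is its derivation from ISU and NBN. The stationary distribution argument in Proposition 2 is a device familiar from work on internal regret (Blum and Mansour, 2007).

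Beauchêne, Li and Li (2019) study ambiguous persuasion of a receiver who updates prior by prior. Cheng (2020) shows that a max-min sender gains nothing from ambiguity against a dynamically consistent max-min receiver. Cheng, Klibanoff, Mukerji and Renou (2024) treat other ambiguity attitudes. Dynamically consistent beliefs depend on the decision problem, while the beliefs of our agent do not.

Section 2 sets out the framework, and Section 3 the axioms and floored updating. Section 4 contains the two characterizations and Section 5 the application. Section 6 locates the source of the conflict, and Section 7 concludes. Proofs are in the Appendix.

## 2 Framework

The state space $S$ has $n\ge2$ elements. The signal space $\Theta$ is finite and may vary. An *act* is a vector $h\in\mathbb R^S$, and an *extended act* is a vector $f\in\mathbb R^{S\times\Theta}$. Acts are identified with extended acts that ignore the signal. Our axioms are invariant to positive affine changes of payoffs, so restricting payoffs to an interval would change nothing.

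For $x\in\mathbb R^{S\times\Theta}$, write $x_\theta=x(\cdot,\theta)$ and $x(\theta)=\sum_s x(s,\theta)$. Inequalities and maxima of vectors are coordinatewise.

A prior set $\mathcal P\subseteq\Delta(S\times\Theta)$ is *simple* if it is nonempty, compact and convex, and all its elements have the same marginal $\mu$ on $S$. All prior sets below are simple. The DM's ex-ante evaluation is
$$V(f)=\min_{p\in\mathcal P}p\cdot f .$$
Define
$$\bar p_\theta(s)=\max_{p\in\mathcal P}p(s,\theta),$$
so that $\bar p_\theta\le\mu$. We delete null states and signals. Thus $\mu$ has full support and $\bar p_\theta\neq0$ for each $\theta$.

An *update* of $\mathcal P$ gives a nonempty compact convex set $\mathcal Q_\theta\subseteq\Delta(S)$ for each signal. The ex-post evaluation is
$$V_\theta(h)=\min_{\nu\in\mathcal Q_\theta}\nu\cdot h .$$
An *updating rule* assigns an update to each prior set. It satisfies a property of updates if all its updates do. An update *respects exclusions* if $\bar p_\theta(s)=0$ implies $\nu(s)=0$ for all $\nu\in\mathcal Q_\theta$. CML is the rule whose single posterior is proportional to $\bar p_\theta$.

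## 3 Model

### 3.1 Axioms ISU and NBN

Fix $\alpha,\beta\in[0,1]$.

**Axiom $\alpha$-ISU.** If $g$ is obtained from $f$ by raising the payoff at one pair $(s,\theta)$, and $V(f)=V_\theta(f_\theta)$, then
$$V_\theta(g_\theta)-V_\theta(f_\theta)\ge\alpha\,[V(g)-V(f)].$$

**Axiom $\beta$-NBN.** For every extended act $f\ge0$, there is a signal $\theta$ with
$$V_\theta(f_\theta)\ge\beta V(f).$$

The case $\alpha=1$ is Tang's axiom ISU. The case $\beta=1$ is NBN, since the restriction $f\ge0$ can then be removed by adding a constant. For general $\beta$, the axiom protects a fraction $\beta$ of the value of a bet in excess of its worst payoff. Both axioms become weaker as their parameters fall.

Neither existing rule satisfies any positive fraction of the other's axiom.

**Example 1.** There are two equally likely states and $N$ signals. In state 1, every signal distribution is possible.

Suppose first that the signal is uniform in state 2. After every signal, CML gives state 2 probability $1/(N+1)$. A bet on state 2 shows that $\beta$-NBN requires $\beta\le2/(N+1)$.

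Suppose instead that state 2 always sends a given signal $\theta$. After $\theta$, the proxy rule (formula (3) below) gives state 1 probability $1/(N+1)$. By Lemma 1(c) below, $\alpha$-ISU requires $\alpha\le2/(N+1)$.

### 3.2 Floored Bayesian Updating

Let
$$F_\theta=\{\nu\in\Delta(S):\nu\ge\alpha\bar p_\theta\}.$$
This set contains $\mu$. The next lemma links it to $\alpha$-ISU.

**Lemma 1.** *Consider any update of $\mathcal P$.*

*(a) If $\mathcal Q_\theta\subseteq F_\theta$ for all $\theta$, then $\alpha$-ISU holds.*

*(b) If $\alpha$-ISU holds, then $\mathcal Q_\theta\cap F_\theta\ne\emptyset$ for all $\theta$.*

*(c) If $\alpha$-ISU holds and $\bar p_\theta(s)=\mu(s)$, then $\nu(s)\ge\alpha\mu(s)$ for all $\nu\in\mathcal Q_\theta$.*

Part (b) takes some work. The axiom applies only when ex-ante and ex-post values coincide, and only to one state at a time, yet we need one posterior that meets all the floors.

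Fix $p\in\mathcal P$. If $p(\theta)>0$, let $w_p(\theta)$ be the least $w>0$ such that
$$\sum_s\max\{\alpha\bar p_\theta(s),\,p(s,\theta)/w\}\le1 .$$
The left side is continuous and nonincreasing in $w$, diverges as $w\to0$, and is at most 1 at $w=1$. Hence $w_p(\theta)\in(0,1]$, and
$$\nu^p_\theta=\max\{\alpha\bar p_\theta,\;p_\theta/w_p(\theta)\}\tag{1}$$
is a probability vector. If $p(\theta)=0$, set $w_p(\theta)=0$ and let $\nu^p_\theta$ be the CML posterior. In both cases $\nu^p_\theta\in F_\theta$ and $w_p(\theta)\nu^p_\theta\ge p_\theta$.

We call $(\nu^p_\theta)_\theta$ the *floored Bayesian update* at $p$. The DM adopts one interpretation and follows Bayes' rule, except that no state may fall below its floor. This update has single posteriors, respects exclusions, and is Bayes' rule when $\mathcal P$ is a singleton. A *floored Bayesian rule* selects one $p$ from each $\mathcal P$ and uses this update.

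Define
$$W_\alpha(\mathcal P)=\min_{p\in\mathcal P}\sum_\theta w_p(\theta).$$
The minimum is attained (Lemma 3). The next result shows that floored updating is optimal for each prior set separately.

**Proposition 1.** *A prior set $\mathcal P$ has an update satisfying $\alpha$-ISU and $\beta$-NBN if and only if $\beta W_\alpha(\mathcal P)\le1$. In that case the floored Bayesian update at a minimizing $p$ satisfies both. In particular, $\mathcal P$ has an update satisfying ISU and NBN if and only if some $p\in\mathcal P$ satisfies*
$$p_\theta\ge p(\theta)\,\bar p_\theta\quad\text{for all }\theta.\tag{2}$$

## 4 Characterization

### 4.1 The Exact Trade-off

**Theorem 1.** *Let $n\ge2$ and $\alpha,\beta\in[0,1]$. There is an updating rule for all simple prior sets on $n$ states that satisfies $\alpha$-ISU and $\beta$-NBN if and only if*
$$\alpha+\beta\le\frac n{n-1}.$$
*The rule can be chosen floored Bayesian. In particular, a rule satisfying ISU and NBN exists if and only if $n=2$.*

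Necessity follows from the test described in the Introduction.

**Example 2.** Let $\Theta=S$. For each ordered pair $i\ne j$, consider the experiment in which state $i$ sends signal $j$ and every other state sends its own label. Let $\mathcal P$ be the convex hull of the resulting joint distributions. Then $\bar p_\theta=\mu$ for all $\theta$.

Take $\mu$ uniform and $f(s,\theta)=\mathbf 1\{s=\theta\}$, so that $V(f)=(n-1)/n$. By Lemma 1(c), every posterior after $\theta$ puts at least $\alpha/n$ on each state other than $\theta$. The two axioms therefore require
$$\beta\,\frac{n-1}n\le1-\alpha\,\frac{n-1}n ,$$
which is the inequality in the theorem.

We sketch sufficiency. By separation, it is enough to find, for each bet $f\ge0$, a signal and a posterior above the floors that value the bet highly. Let $G$ be the expected payoff if each state sends its best signal. Let $L$ be the largest expected shortfall from $G$ that an interpretation can cause at one state-signal pair. Then $V(f)\le G-L$.

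If $L$ is small, the floors cost little, and some admissible posterior values the bet almost at $G$ or higher. If $L$ is large, the ex-ante value is already low, and a mixture of the prior with a point mass is good enough. A weighted average of these two estimates gives exactly the bound of Example 2.

### 4.2 Totally Monotone Prior Sets

In this section the finite state space may vary. A totally monotone prior set is a weighted Minkowski sum of simplices over subsets of $S\times\Theta$. If it is simple, each subset with positive weight lies within one state, since otherwise the marginal on $S$ would vary. Thus
$$\mathcal P=\sum_{s\in S}\ \sum_{\emptyset\ne E\subseteq\Theta}\lambda(s,E)\,\Delta(\{s\}\times E)$$
for unique weights $\lambda\ge0$ that sum to one. With probability $\lambda(s,E)$, the state is $s$ and the signal is known only to lie in $E$. Sums below run over pairs with positive weight. Note that $\bar p_\theta(s)=\sum_{E\ni\theta}\lambda(s,E)$.

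Both existing rules have the form
$$\nu_\theta(s)\ \propto\ \sum_{E\ni\theta}\frac{\lambda(s,E)}{\omega(E)} .\tag{3}$$
CML uses $\omega(E)=1$, and the proxy rule uses $\omega(E)=|E|$.

**Definition 1.** The *self-consistent proxy rule* is (3) with $\omega(E)=m^*(E)$, where $m^*$ maximizes
$$\sum_{s,E}\lambda(s,E)\log m(E)\quad\text{over }m\in\Delta(\Theta).\tag{4}$$

The numbers $m^*(E)$ that enter (3) are positive. By strict concavity of the logarithm, they are the same for all maximizers. The DM acts as if the mass on each $E$ were divided in proportion to $m^*$, and the resulting distribution of signals is $m^*$ itself. In Tang's Examples 5 and 6, where CML violates NBN and the proxy rule violates ISU, this rule keeps the prior after both signals.

Call a rule *regular* if it always gives a single posterior $\nu_\theta$ with the same support as $\bar p_\theta$. We use three further axioms.

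**Merging (Axiom M).** If states are merged and their weights $\lambda(s,\cdot)$ are added, then their posterior probabilities are added.

**Vacuous State (Axiom VS).** Suppose that a new state $s_0$ is added with $\lambda(s_0,\Theta)=\epsilon\in(0,1)$, and all old weights are multiplied by $1-\epsilon$. Then posterior odds among the old states do not change.

**Ignorance Consistency (Axiom IC).** Suppose that every $E$ with $\lambda(s,E)+\lambda(s',E)>0$ contains both or neither of $\theta,\theta'$. Then $\nu_\theta(s)\nu_{\theta'}(s')=\nu_{\theta'}(s)\nu_\theta(s')$.

Under the premise of IC, the DM knows nothing in either state about how probability is divided between the two signals. The axiom says that the two signals then give the same odds between these states. CML and the proxy rule are regular and satisfy all three axioms.

**Theorem 2.** *A regular rule on totally monotone simple prior sets satisfies axioms M, VS, IC, ISU and NBN if and only if it is the self-consistent proxy rule.*

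The invariance axioms reduce the rule to one unknown weight per state. NBN then forces self-consistency. ISU, applied to the vacuous state, supplies the first-order inequalities of (4).

## 5 Application: Information Design

We use Tang's version of the problem of Kamenica and Gentzkow (2011). A designer and an agent share a full-support prior $\mu$. The agent has a finite action set $A$ and utility $u(s,a)$. The designer has utility $v(s,a)\ge0$.

The designer announces finitely many experiments, and $\mathcal P$ is the convex hull of their joint distributions. After signal $\theta$, the agent takes an action $a^\theta$ maximizing $V_\theta(u(\cdot,a))$. A payoff is *implementable* if, for some such announcement and actions, it is the designer's expected payoff under every announced experiment. Let $v^B$ be her optimal payoff with a single experiment and a Bayesian agent who breaks ties in her favor.

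Against CML, no multiple of $v^B$ bounds her payoff. Take two equally likely states and an agent with two actions, one of which, $a$, is optimal exactly when $\nu(1)\le\delta$. Pay the designer 1 if $a$ is taken in state 1, and 0 otherwise. Then $v^B\le\delta$, while Tang's Theorem 3 makes payoffs arbitrarily close to $1/2$ implementable.

**Theorem 3.** *Let there be $n\ge2$ states.*

*(i) There is a floored Bayesian rule satisfying ISU under which, in every design problem with $v\ge0$, every implementable payoff is at most $(n-1)v^B$.*

*(ii) For every $\mu$, there is a design problem with $v^B=1$ in which $n-1$ is implementable under every rule satisfying ISU.*

*(iii) Let $n\ge3$ and $\epsilon>0$. There are a prior and a design problem with $v^B\le1+\epsilon$ in which $n-1$ is implementable, with a unique optimal action after each signal, under every rule that satisfies ISU and respects exclusions.*

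Part (ii) uses Example 2, where the agent keeps his prior and ties are broken according to the signal. Part (iii) shows that the factor does not rest on ties if the agent discards the states that a signal rules out. For part (i), we apply Theorem 1 to two of the states. Together they cost the agent one Bayesian experiment, and each remaining state costs at most one more.

## 6 Discussion

### 6.1 The Source of the Conflict

ISU makes the DM respect each state's maximal likelihood, even when no single interpretation attains all these maxima. Say that $\mathcal P$ has *common maximizers* if, for each $\theta$, some $p^\theta\in\mathcal P$ satisfies $p^\theta_\theta=\bar p_\theta$. This holds whenever the signal distribution can be varied separately in each state. It also holds for some sets with restrictions across states.

An *unambiguous extension* of $\mathcal P$ adds a new state with a known distribution on $\Theta$ and a prior probability in $(0,1)$, and rescales $\mathcal P$ accordingly.

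**Proposition 2.** *If $\mathcal P$ has common maximizers, then $\mathcal P$ and all its unambiguous extensions have updates satisfying ISU and NBN. If it does not, then some unambiguous extension has no such update.*

Thus the sets with common maximizers form the largest domain, closed under unambiguous extension, on which the axioms are compatible.

The conflict also needs bets on the signal. Given any $\mathcal P$, enlarge it by letting each state use its own element of $\mathcal P$. This preserves $\mu$ and $\bar p$ and creates common maximizers. By Propositions 1 and 2, there are then posteriors that meet the ISU floors, respect exclusions and have $\mu$ as a weighted average. They satisfy NBN for every bet on the state alone.

### 6.2 Independence of Irrelevant Signals

Tang's characterization of CML also uses *independence of irrelevant signals* (IIS), which says that $\mathcal Q_\theta$ depends only on the set $\{p_\theta:p\in\mathcal P\}$. A rule satisfying NBN must give this up, whether or not it satisfies ISU.

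**Proposition 3.** *For every $n\ge2$, no rule satisfies IIS and NBN, even on totally monotone simple prior sets with three signals.*

On that domain, therefore, it is IIS rather than ISU that keeps CML from satisfying NBN.

## 7 Conclusion

We have found the exact trade-off between increased sensitivity and the requirement that not all news be bad. It vanishes with two states and on prior sets with common maximizers. In general, keeping one axiom in full leaves a fraction $1/(n-1)$ of the other. The same number $n-1$ measures how far ISU exposes an agent to persuasion.

Two questions remain. We do not have axioms that select a unique rule beyond the totally monotone domain. We have also treated only a single observation, and sequences of signals may impose further restrictions.

## 8 Appendix: Proofs

**Proof of Lemma 1.** (a) Raising the payoff at $(s,\theta)$ by $\epsilon$ raises $V$ by at most $\epsilon\bar p_\theta(s)$. It raises $V_\theta$ by at least $\epsilon\min_{\nu\in\mathcal Q_\theta}\nu(s)\ge\alpha\epsilon\bar p_\theta(s)$.

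(c) Let $f$ and $g$ be the indicators of $\{s\}\times(\Theta\setminus\{\theta\})$ and $\{s\}\times\Theta$. Then $V(f)=\mu(s)-\bar p_\theta(s)=0=V_\theta(f_\theta)$ and $V(g)=\mu(s)$. The axiom gives $\min_{\nu\in\mathcal Q_\theta}\nu(s)\ge\alpha\mu(s)$.

(b) Write $\mathcal Q=\mathcal Q_\theta$. If $\mu\in\mathcal Q$, we are done. Otherwise, separation gives an act $h$ with $\mu\cdot h=0$ and $\nu\cdot h\ge1$ on $\mathcal Q$. Put $x(\nu)=(\nu-\mu)/(\nu\cdot h)$, and let $b$ have maximal Euclidean norm in the compact set $x(\mathcal Q)$. Define
$$h_0=\|b\|^2h-b+(\mu\cdot b)\mathbf 1 .$$
Then $\mu\cdot h_0=0$, and for $\nu\in\mathcal Q$,
$$\nu\cdot h_0=(\nu\cdot h)\big(\|b\|^2-x(\nu)\cdot b\big)\ge0,$$
with equality exactly when $x(\nu)=b$. So $\mathcal Q^0=\{\nu\in\mathcal Q:\nu\cdot h_0=0\}$ is a nonempty compact subset of the ray $\{\mu+tb:t>0\}$. Let $\nu^*$ be its point nearest to $\mu$. We show that $\nu^*\in F_\theta$.

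Fix a state $s$ and a positive integer $R$. The continuous function
$$t\mapsto V_\theta(Rh_0+th-\mathbf 1_s)$$
is at least 0 at $t=1$. Evaluating at $\nu^*$ shows that it is at most $-1$ at $t=-1$. Hence it equals $-\bar p_\theta(s)$ at some $t_R\in[-1,1]$.

Let $g=Rh_0+t_Rh$, viewed as an extended act, and let $f=g-\mathbf 1_{(s,\theta)}$. Since $\mathcal P$ is simple, $V(g)=0$ and $V(f)=-\bar p_\theta(s)=V_\theta(f_\theta)$. Let $\nu_R\in\mathcal Q$ attain $V_\theta(f_\theta)$. The axiom gives
$$\alpha\bar p_\theta(s)\le V_\theta(g_\theta)-V_\theta(f_\theta)\le\nu_R\cdot(g_\theta-f_\theta)=\nu_R(s).$$
Also,
$$R\,\nu_R\cdot h_0=\nu_R(s)-\bar p_\theta(s)-t_R\,\nu_R\cdot h$$
is bounded in $R$. Any limit point $\nu$ of $(\nu_R)$ therefore lies in $\mathcal Q^0$ and has $\nu(s)\ge\alpha\bar p_\theta(s)$. The prior $\mu$ satisfies the same inequality, and $\nu^*$ lies between $\mu$ and $\nu$. Thus $\nu^*(s)\ge\alpha\bar p_\theta(s)$. Since $\nu^*$ does not depend on $s$, it belongs to $F_\theta$. ∎

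We need two auxiliary lemmas.

**Lemma 2.** *Let $\mathcal K\subseteq\Delta(S\times\Theta)$ be nonempty, compact and convex. If $\max_{q\in\mathcal K}q\cdot f\ge\beta V(f)$ for all $f\ge0$, then $q\ge\beta p$ for some $q\in\mathcal K$ and $p\in\mathcal P$.*

*Consequently, if an update satisfies $\beta$-NBN and $\nu_\theta\in\mathcal Q_\theta$ for each $\theta$, there are $m\in\Delta(\Theta)$ and $p\in\mathcal P$ with $m(\theta)\nu_\theta\ge\beta p_\theta$ for all $\theta$. For $\beta=1$, these are equalities.*

*Proof.* Suppose that the compact convex set $\mathcal K-\beta\mathcal P$ misses the nonnegative orthant. Strict separation gives $f\ge0$ with $(q-\beta p)\cdot f<0$ for all $q\in\mathcal K$ and $p\in\mathcal P$. This contradicts the hypothesis.

For the second statement, let $\mathcal K$ consist of the distributions with $q_\theta=m(\theta)\nu_\theta$ for some $m\in\Delta(\Theta)$, and use $\nu_\theta\cdot f_\theta\ge V_\theta(f_\theta)$. If $\beta=1$, both sides have total mass one. ∎

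**Lemma 3.** *If $\nu\in F_\theta$, $w\ge0$ and $w\nu\ge p_\theta$, then $w_p(\theta)\le w$ and $w_p(\theta)\nu^p_\theta\le w\nu$. The minimum defining $W_\alpha(\mathcal P)$ is attained.*

*Proof.* The first claim is trivial if $p(\theta)=0$. Otherwise $w>0$ and $\nu\ge\max\{\alpha\bar p_\theta,p_\theta/w\}$. Summing over states gives $w_p(\theta)\le w$. Then
$$w_p(\theta)\nu^p_\theta=\max\{\alpha w_p(\theta)\bar p_\theta,\,p_\theta\}\le w\nu .$$
It follows that $W_\alpha(\mathcal P)$ is the minimum of $\sum_\theta w(\theta)$ over all $p\in\mathcal P$, $w\in[0,1]^\Theta$ and $\nu_\theta\in F_\theta$ with $w(\theta)\nu_\theta\ge p_\theta$ for every $\theta$. This set is nonempty and compact. ∎

**Proof of Proposition 1.** Let $p$ attain $W_\alpha(\mathcal P)$. The floored update at $p$ satisfies $\alpha$-ISU by Lemma 1(a). For $f\ge0$,
$$V(f)\le p\cdot f\le\sum_\theta w_p(\theta)\,\nu^p_\theta\cdot f_\theta\le W_\alpha(\mathcal P)\max_\theta\nu^p_\theta\cdot f_\theta .$$
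So it satisfies $\beta$-NBN if $\beta W_\alpha(\mathcal P)\le1$.

Conversely, let an update satisfy both axioms. We may assume $\beta>0$. Choose $\nu_\theta\in\mathcal Q_\theta\cap F_\theta$ by Lemma 1(b), and take $m$ and $p$ from Lemma 2. Lemma 3 gives $w_p(\theta)\le m(\theta)/\beta$. Hence $\beta W_\alpha(\mathcal P)\le1$.

Finally, let $\alpha=1$. By definition, $w_p(\theta)\ge p(\theta)$, with equality exactly when $p_\theta\ge p(\theta)\bar p_\theta$. Thus $W_1(\mathcal P)\le1$ is equivalent to (2). ∎

**Proof of Theorem 1.** Example 2 proves necessity. Since both axioms weaken as their parameters fall, it remains to prove sufficiency on the segment
$$\alpha=\frac k{n-1},\qquad\beta=\frac{n-k}{n-1},\qquad k\in[1,n-1].$$
Fix $\mathcal P$ and $f\ge0$. Define
$$M=\max_\theta\max_{\nu\in F_\theta}\nu\cdot f_\theta,\qquad G_s=\max_\theta f(s,\theta),\qquad G=\sum_s\mu(s)G_s,$$
$$L=\max_{s,\theta}\ \bar p_\theta(s)\,[G_s-f(s,\theta)].$$
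For each state $i$, let $\theta_i$ attain $G_i$. We show that $\beta V(f)\le M$.

*Step 1: $V(f)\le G-L$.* Every $p\in\mathcal P$ satisfies
$$p\cdot f=G-\sum_{s,\theta}p(s,\theta)[G_s-f(s,\theta)],$$
and each term of the sum is nonnegative. Take a pair $(s,\theta)$ attaining $L$ and a prior attaining $\bar p_\theta(s)$.

*Step 2: $G\le nM/(n-k)$.* Let $\delta_i$ be the point mass at $i$. The belief $\alpha\mu+(1-\alpha)\delta_i$ belongs to $F_{\theta_i}$. Since $f\ge0$, we get $M\ge(1-\alpha+\alpha\mu(i))G_i$. The function $x\mapsto x/(1-\alpha+\alpha x)$ is concave on $(0,1]$. By Jensen's inequality,
$$G\le M\sum_i\frac{\mu(i)}{1-\alpha+\alpha\mu(i)}\le\frac{M}{1-\alpha+\alpha/n}=\frac{nM}{n-k}.$$

*Step 3: $G-kL\le M$.* Let $i$ maximize $G_i$, and put $\theta=\theta_i$. Give each $s\ne i$ probability $\alpha\bar p_\theta(s)$, and give the remainder to $i$. The remainder is at least $\mu(i)$, so this belief is in $F_\theta$. Therefore
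$$M\ge G_i-\sum_{s\ne i}\alpha\bar p_\theta(s)[G_i-f(s,\theta)].$$
Write $G_i-f(s,\theta)=(G_i-G_s)+(G_s-f(s,\theta))$. Each term of the sum is then at most $\mu(s)(G_i-G_s)+\alpha L$. Hence
$$M\ge G_i-(G_i-G)-\alpha(n-1)L=G-kL .$$

Since $k\ge1$, the three steps give
$$V(f)\le\Big(1-\frac1k\Big)G+\frac1k(G-kL)\le\Big[\Big(1-\frac1k\Big)\frac n{n-k}+\frac1k\Big]M=\frac{n-1}{n-k}M=\frac M\beta .$$

Now let
$$\mathcal K=\{q\in\Delta(S\times\Theta):q_\theta\ge\alpha q(\theta)\bar p_\theta\text{ for all }\theta\}.$$
This polytope consists of the distributions with $q_\theta=q(\theta)\nu_\theta$ for some $\nu_\theta\in F_\theta$, so $\max_{q\in\mathcal K}q\cdot f=M$. As $f\ge0$ was arbitrary, Lemma 2 gives $q\in\mathcal K$ and $p\in\mathcal P$ with $q\ge\beta p$. By Lemma 3, $w_p(\theta)\le q(\theta)/\beta$. Thus $\beta W_\alpha(\mathcal P)\le1$, and Proposition 1 applies. ∎

**Proof of Theorem 2.** For $m$ at which (4) is finite, let
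$$D_\theta(m)=\sum_s\sum_{E\ni\theta}\frac{\lambda(s,E)}{m(E)} .$$
These are the partial derivatives of (4), and $\sum_\theta m(\theta)D_\theta(m)=1$. By concavity, $m$ is a maximizer if and only if
$$D_\theta(m)\le1\quad\text{for all }\theta.\tag{5}$$
In that case $D_\theta(m)=1$ whenever $m(\theta)>0$.

**(Necessity.)** The self-consistent posterior is
$$\nu_\theta(s)=\frac1{D_\theta(m^*)}\sum_{E\ni\theta}\frac{\lambda(s,E)}{m^*(E)} .$$
It has the same support as $\bar p_\theta$. Since $D_\theta(m^*)\le1$ and $m^*(E)\le1$, we have $\nu_\theta\ge\bar p_\theta$. ISU follows from Lemma 1(a). Moreover,
$$m^*(\theta)\nu_\theta(s)=\sum_{E\ni\theta}\lambda(s,E)\frac{m^*(\theta)}{m^*(E)}$$
defines an element of $\mathcal P$. Thus $V(f)\le\sum_\theta m^*(\theta)V_\theta(f_\theta)$, which gives NBN.

Merging states leaves (4) unchanged, and adding a vacuous state multiplies it by $1-\epsilon$. Neither operation changes the numbers $m^*(E)$, so M and VS follow from (3). Under the premise of IC, the right side of (3) is the same at $\theta$ and $\theta'$ for each of the two states, which gives IC. The same arguments verify these three axioms for CML and the proxy rule.

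**(Sufficiency.)** Given $\mathcal P$, split each state $s$ into the states $(s,E)$ with $\lambda(s,E)>0$. Then add a vacuous state $s_0$. By regularity, VS and M, the posteriors for the new prior set determine those for $\mathcal P$. This is true both for the given rule and for the self-consistent rule. We may therefore assume that each state $s$ puts all its weight $\mu(s)$ on one set $E_s$, and that $E_{s_0}=\Theta$.

By regularity and IC, the ratio $\nu_\theta(s)/\nu_\theta(s_0)$ is a positive constant for $\theta\in E_s$ and is zero elsewhere. Write the constant as $r_s\mu(s)/\mu(s_0)$, so that $r_{s_0}=1$. Then
$$\nu_\theta(s)=\frac{\mu(s)r_s\mathbf 1\{\theta\in E_s\}}{d_\theta},\qquad d_\theta=\sum_{s:\,\theta\in E_s}\mu(s)r_s .$$
Since $\bar p_\theta(s_0)=\mu(s_0)$, ISU and Lemma 1(c) give $d_\theta\le1$ for all $\theta$.

By NBN and Lemma 2, there is $m\in\Delta(\Theta)$ with $\sum_\theta m(\theta)\nu_\theta=\mu$. The coordinate $s_0$ of this equation is $\sum_\theta m(\theta)/d_\theta=1$. Hence $d_\theta=1$ on the support of $m$. The coordinate $s$ then gives $r_s\,m(E_s)=1$.

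It follows that $D_\theta(m)=d_\theta\le1$ for all $\theta$. By (5), $m$ maximizes (4), and $\nu_\theta$ is the self-consistent posterior. ∎

**Proof of Theorem 3.** Throughout, $\alpha=1$.

(i) Fix a set $T$ of two states. Given $\mathcal P$, condition its elements on $T\times\Theta$ and discard the signals that become null. The result is a simple prior set on two states. By Theorem 1 and (2), there is $p\in\mathcal P$ such that
$$p(s,\theta)\ge m(\theta)\bar p_\theta(s)\quad\text{for }s\in T,\qquad\text{where } m(\theta)=\frac{p(T\times\{\theta\})}{\mu(T)} .\tag{6}$$
The inequality is trivial for discarded signals. Let the rule be the floored Bayesian update of $\mathcal P$ at this $p$. It satisfies ISU and does not depend on $(A,u,v)$.

Put $r(\theta)=\sum_{s\notin T}p(s,\theta)/\mu(s)$, so that $\sum_\theta r(\theta)=n-2$. Define
$$q(s,\theta)=\begin{cases}p(s,\theta)+\mu(s)r(\theta),&s\in T,\\ \mu(s)\,[m(\theta)+r(\theta)],&s\notin T.\end{cases}$$
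Direct summation gives $q(\theta)=m(\theta)+r(\theta)$ and $\sum_\theta q_\theta=(n-1)\mu$. Clearly $q\ge p$. By (6) and $\bar p_\theta\le\mu$, we also have $q_\theta\ge q(\theta)\bar p_\theta$.

If $q(\theta)>0$, apply Lemma 3 with $w=q(\theta)$ and $\nu=q_\theta/q(\theta)$. If $q(\theta)=0$, then $w_p(\theta)=0$. In both cases $w_p(\theta)\nu^p_\theta\le q_\theta$, and so
$$\sum_\theta \frac{w_p(\theta)}{n-1}\,\nu^p_\theta\le\mu .$$
Assign the remaining mass to one new signal. This gives a single experiment with prior $\mu$ in which $\theta$ has probability $w_p(\theta)/(n-1)$ and, when that probability is positive, Bayesian posterior $\nu^p_\theta$. The action $a^\theta$ is optimal at that posterior.

An implementable payoff is the designer's expected payoff under every element of $\mathcal P$, including $p$. Since $v\ge0$, it equals
$$\sum_\theta p_\theta\cdot v(\cdot,a^\theta)\le\sum_\theta w_p(\theta)\,\nu^p_\theta\cdot v(\cdot,a^\theta)\le(n-1)v^B .$$

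(ii) Let $A=S$, $v(s,a)=\mathbf 1\{s=a\}/\mu(s)$ and $u=-v$. A Bayesian agent with belief $\nu$ gives the designer $\min_a\nu(a)/\mu(a)\le1$, with equality at $\nu=\mu$. So $v^B=1$.

Announce the experiments of Example 2. By Lemma 1(c), $\mathcal Q_\theta=\{\mu\}$ for every $\theta$, so $a^\theta=\theta$ is optimal. Under each experiment, exactly $n-1$ states are matched by the action. Each contributes 1 to the designer's payoff.

(iii) Let $S=\Theta=\{1,\dots,n\}$ and $\delta=\epsilon/2$. Choose a full-support prior with $\sum_{s'>s}\mu(s')\le\delta\mu(s)$ for all $s$. Announce only those experiments of Example 2 with $i<j$. Since $n\ge3$, we have $\bar p_\theta(s)=\mu(s)$ for $s\le\theta$ and $\bar p_\theta(s)=0$ for $s>\theta$.

For a belief $\nu$, write $x_s=\nu(s)/\mu(s)$. Let $\nu\in\mathcal Q_\theta$. Respect for exclusions gives $x_s=0$ for $s>\theta$. For $s\le\theta$, Lemma 1(c) gives $x_s\ge1$. The mass left over after these floors is $\sum_{s'>\theta}\mu(s')\le\delta\mu(s)$, so also $x_s\le1+\delta$.

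Give the agent actions $a_j$ and $b_j$ for $j=1,\dots,n$, with expected utilities
$$U(a_j)=\sum_{s\le j}\Big(x_s-\frac12\Big),\qquad U(b_j)=U(a_j)+x_j-1-2\delta .$$
These are affine in $\nu$, so they come from a utility $u$. At every $\nu\in\mathcal Q_\theta$, the action $a_\theta$ is strictly best. As $\mathcal Q_\theta$ is compact, it is the unique max-min optimal action.

Let $v(s,a_j)=\mathbf 1\{s=j\}/\mu(s)$ and $v(s,b_j)=0$. The designer earns $n-1$ under every announced experiment. A Bayesian agent chooses $a_j$ only if $x_j\le1+2\delta$, and the designer's conditional payoff is then $x_j$. Hence $v^B\le1+\epsilon$. ∎

**Proof of Proposition 2.** Suppose that $\mathcal P$ has common maximizers $(p^\theta)_\theta$. Consider the Markov chain on $\Theta$ that moves from $\theta$ to $\theta'$ with probability $p^\theta(\theta')$. Let $m$ be a stationary distribution, and put $p=\sum_\theta m(\theta)p^\theta\in\mathcal P$. Stationarity gives $p(\theta)=m(\theta)$. Therefore
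$$p_\theta\ge m(\theta)p^\theta_\theta=p(\theta)\bar p_\theta ,$$
which is (2). Unambiguous extensions inherit common maximizers, so the same argument applies to them.

Conversely, suppose that every unambiguous extension has an update satisfying both axioms. Fix $\theta$, and add a state of probability $1-\epsilon$ that always sends $\theta$. Then $\theta$ has probability at least $1-\epsilon$ under every prior. Condition (2), read on the old states, gives $p\in\mathcal P$ with $\epsilon p_\theta\ge(1-\epsilon)\epsilon\bar p_\theta$. Divide by $\epsilon$ and let $\epsilon\to0$. By compactness, some $p\in\mathcal P$ has $p_\theta=\bar p_\theta$. ∎

**Proof of Proposition 3.** Let $|\Theta|=3$, and fix a prior with $\mu(1)=1/2$. For each $E\subseteq\Theta$ with $|E|\ge2$, define a totally monotone set $\mathcal P^E$ as follows. In state 1, any signal distribution on $E$ is possible. In all other states, the signal is uniform on $\Theta$.

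For fixed $\theta$, the set $\{p_\theta:p\in\mathcal P^E\}$ is the same for all $E\ni\theta$. By IIS, so is $\mathcal Q_\theta$. Choose $\nu_\theta$ in this common set.

Fix $E$, and choose any posterior from the update at a signal outside $E$. By NBN and Lemma 2, some $p\in\mathcal P^E$ has $p_\theta=p(\theta)\nu_\theta$ for all $\theta\in E$. The states other than 1 put total mass $1/6$ on each signal. Hence $\nu_\theta(1)<1$ and
$$p(1,\theta)=y_\theta:=\frac{\nu_\theta(1)}{6(1-\nu_\theta(1))}\qquad\text{for }\theta\in E.$$
The numbers $y_\theta$ do not depend on $E$, and $\sum_{\theta\in E}y_\theta=1/2$ for all four sets $E$. Adding the equations for the three pairs gives $\sum_{\theta\in\Theta}y_\theta=3/4$. This contradicts the equation for $E=\Theta$. ∎
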